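# Equiconvergence of the trigonometric and Hermite series algorithms for Hammerstein systems

Claude

*Autonomous unpublished manuscript*

An odd non-linearity in a Hammerstein system with a symmetric white input can be recovered with the trigonometric or the Hermite series. We ask how far apart the two estimates are when both are computed from the same $n$ observations. For a bounded input, under smoothness conditions and with suitably matched numbers of terms, their pointwise difference is asymptotically normal at the parametric rate $n^{-1/2}$. For an unbounded input the trigonometric series is replaced by the Fourier integral and, under similar conditions, the difference is smaller still. On the whole line, numerators and denominators are compared separately, and the integrated variance of the difference is determined asymptotically for every symmetric input density. Finally, let the number $N$ of Hermite terms tend to infinity and let $s$ be a positive integer. The mean integrated square errors of the two numerators are asymptotically equal, for all target functions square integrable with the weight $1+u^{2s}$, if and only if $n=O(N^{1/2+s/3})$.

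## 1. Introduction

In this work, we compare two algorithms for recovering the memoryless part of a Hammerstein system. Both are due to Greblicki (1989). The first uses the trigonometric series and needs a bounded input, while the second uses the Hermite series and does not. Assuming $q$ derivatives, he obtained the same rate $O(n^{-(2q-1)/4q})$ for both, with about $n^{1/2q}$ terms in the first and $n^{1/q}$ in the second.

To handle the expectation of the Hermite estimate, he applied the equiconvergence theorem (Szegö 1959, Theorem 9.1.6). That theorem concerns a fixed function, whereas an estimate is the expansion of a sum of point masses which changes with $n$. It is therefore natural to ask whether the estimates themselves are equiconvergent and, if so, how far apart they are.

Earlier authors have compared rates. Hermite estimates have been examined by Schwartz (1967), Walter (1977) and Greblicki and Pawlak (1985), and the Fourier integral estimate by Davis (1977). The closest statistical result is that of Belomestny *et al.* (2019), who have shown that these two kinds of density estimate have essentially the same minimax rates. On the analytic side, Jaming *et al.* (2016) have bounded the difference between the Hermite and Fourier kernels on a square $[-T,T]^2$ by a multiple of $T^2N^{-1/2}$ (see also Huang *et al.* 2017). Such a bound controls the pointwise variance for a bounded input. It does not give the bias to the accuracy needed here, nor the distance on the whole line.

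We examine the distance between the estimates directly. Pointwise results for the identification algorithms are given in §§ 3 and 4. In § 5 we obtain a two-term formula for the integrated variance of the difference of the numerators, and of the denominators. In § 6 we find the exact condition under which the integrated errors of the numerators agree for each individual system with a given tail decay, with no smoothness assumed. To our knowledge, these results are new.

## 2. The system and the algorithms

The system is described by

$$Y_{t+1}=m(U_t)+\xi_t,\qquad \xi_t=\sum_{j\ge1}\lambda_jm(U_{t-j})+Z_{t+1},$$

where $\sum\lambda_j^2<\infty$. This covers every asymptotically stable state-space subsystem $(A,b,c)$ with $c^Tb=1$.

The following assumptions hold throughout. The sequences $\{U_t\}$ and $\{Z_t\}$ are independent, and each consists of independent, identically distributed variables. The noise has zero mean and a finite positive variance. The input has an even density $f$, the characteristic $m$ is odd, and $Em^2(U_0)<\infty$. We write

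$$g=mf,\qquad \sigma^2=E\xi_0^2,\qquad r(v)=E\{Y_1^2\mid U_0=v\}=m^2(v)+\sigma^2 .$$

Let $h_k$ be the orthonormal Hermite functions, taken with positive leading coefficients. We use the kernels

$$H(u,v)=\sum_{k=0}^{2N+1}h_k(u)h_k(v),\quad D(u,v)=\frac{\sin(J+\frac12)(u-v)}{2\pi\sin\frac12(u-v)},\quad F_p(u,v)=\frac{\sin p(u-v)}{\pi(u-v)} .$$

A kernel and its integral operator are denoted by the same letter. For any of these kernels $T$, let $T^\pm(u,v)=\frac12[T(u,v)\pm T(u,-v)]$ and

$$\hat g_T(u)=\frac1n\sum_{t=1}^nY_{t+1}T^-(u,U_t),\qquad \hat f_T(u)=\frac1n\sum_{t=1}^nT^+(u,U_t),\qquad \hat m_T=\frac{\hat g_T}{\hat f_T}.$$

Then $\hat m_D$ and $\hat m_H$ are the two algorithms of Greblicki (1989). Clearly $E\hat g_T=Tg$, $E\hat f_T=Tf$, and

$$\hat m_H-\hat m_T=\frac{(\hat g_H-\hat g_T)-\hat m_T(\hat f_H-\hat f_T)}{\hat f_H}. \tag{1}$$

We always assume that $N=N(n)\to\infty$ and put

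$$\omega=2\sqrt{N+1},\qquad L=\omega^{1/3},\qquad F=F_\omega,\qquad \Delta=H-F .$$

By $\|\cdot\|$ we denote the norm of $L_2(\mathbb R)$ and by $\tilde g$ the unitary Fourier transform of $g$. Positive constants $C,c$ do not depend on $n$ or $N$.

The dependence between observations is dealt with as follows. Let $k$ and $l$ be bounded functions, with $k$ odd, and let $\zeta_t=Y_{t+1}k(U_t)+l(U_t)$. Since $Ek(U_t)=0$, the conditional mean of $\zeta_t$, given the whole noise and the inputs before time $t$, is constant. The centred $\zeta_t$ are thus martingale differences, and

$$\operatorname{var}\Big(\frac1n\sum_{t=1}^n\zeta_t\Big)=\frac1n\operatorname{var}\zeta_0,\qquad \operatorname{var}\zeta_0\ge\sigma^2Ek^2(U_0). \tag{2}$$

Suppose that $k$ and $l$ depend on $n$, are uniformly bounded, and $\liminf Ek^2(U_0)>0$. Then

$$\frac{\sum_{t=1}^n(\zeta_t-E\zeta_0)}{(n\operatorname{var}\zeta_0)^{1/2}}\to\mathcal N(0,1)\quad\text{in distribution.} \tag{3}$$

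Indeed, the Lindeberg condition follows from $|\zeta_t|\le C(1+|Y_{t+1}|)$. The conditional variance of $\zeta_t$ is a quadratic polynomial in $\xi_t$ with bounded non-random coefficients. By the ergodic theorem, its average over $t$ differs from $\operatorname{var}\zeta_0$ by $o_P(1)$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) now gives (3).

## 3. Equiconvergence for a bounded input

In this section $f$ vanishes outside $[-\pi,\pi]$, and the numbers of terms are matched so that

$$\delta:=J+\tfrac12-\omega\to0 . \tag{4}$$

For example, one can take $N=\lfloor J(J+1)/4\rfloor$. Let

$$\rho_\delta(x)=\frac1{\pi x}-\frac{e^{i\delta x}}{2\pi\sin(x/2)},\qquad \rho=\rho_0 .$$

These functions are analytic for $|x|<2\pi$. Fix $0<a<\pi$. By Lemma A.1 in the Appendix,

$$(H-D)(u,v)=\operatorname{Im}\{e^{i\omega v}S(u,v)\}+(\mu-1)F(u,v), \tag{5}$$

where $S(u,v)=R(u,v)+e^{-i\omega u}\rho_\delta(v-u)$. On the set $|u|,|v|\le\pi$, $|u-v|\le\pi+a$, the same lemma gives

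$$e^{i\omega u}S(u,v)\to\rho(v-u)\quad\text{uniformly, with all derivatives in }v. \tag{6}$$

The last term in (5), together with its derivatives, is smaller than every negative power of $\omega$.

We first examine the expectations. The functions $\rho(\cdot-u)g$, $|u|\le a$, form a compact subset of $L_1$. Hence (5), (6) and the Riemann–Lebesgue lemma give

$$\sup_{|u|\le a}|(H-D)g(u)|\to0 .$$

If $g$ has $q$ square integrable derivatives on the real line, we can first integrate by parts $q$ times, with no boundary terms. The same argument then gives

$$\sup_{|u|\le a}|(H-D)g(u)|=o(\omega^{-q}). \tag{7}$$

For the random part, we use the symmetry of the kernels and interchange $u$ and $v$ in (5). The first term then contributes $\operatorname{Im}\{e^{i\omega u}X(u)\}$ to the centred difference $\hat g_H-\hat g_D-(H-D)g$, where $X(u)$ is the centred average of

$$\tfrac12Y_{t+1}[S(U_t,u)-S(-U_t,u)].$$

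By (2) and (6),

$$E\sup_{|u|\le a}|X(u)|^2\le C\int_{-a}^aE\big(|X|^2+|X'|^2\big)\,du=O(1/n).$$

The last term in (5) is bounded in the same way. All of this applies equally to $f$.

We now pass to the quotients. Let $f$ and $g$ have $q\ge1$ square integrable derivatives, and take their continuous versions, with $m=g/f$ where $f>0$. Suppose that $n=O(J^{2q})$ and $J/n\to0$. Fix $u$ such that $0<|u|<\pi$ and $f(u)>0$.

The Fourier series of $f$ and $g$ converge at $u$. The function $rf$ is integrable and is bounded near $\pm u$, so by (2) the variances of $\hat f_D(u)$ and $\hat g_D(u)$ are $O(J/n)$. Thus $\hat m_D(u)\to m(u)$ and $\hat f_H(u)\to f(u)$ in probability. By (1) and (7),

$$f(u)\,[\hat m_H(u)-\hat m_D(u)]=(1+o_P(1))\,\frac1n\sum_{t=1}^n(\zeta_t-E\zeta_0)+o_P(n^{-1/2}),$$

where, with $d(v)=(H-D)(u,v)$,

$$\zeta_t=\tfrac12\big[(Y_{t+1}-m(u))\,d(U_t)-(Y_{t+1}+m(u))\,d(-U_t)\big].$$

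By (5) and (6), $d(v)=\rho(u-v)\sin\omega(u-v)+o(1)$ uniformly. Expanding the square and using the Riemann–Lebesgue lemma, we find $\operatorname{var}\zeta_0=\tau_n^2(u)+o(1)$, where

$$\begin{aligned}\tau_n^2(u)={}&\tfrac14E\{(Y_1-m(u))^2\rho^2(u-U_0)\}\\&+\tfrac14\cos(2\omega u)\,E\{(Y_1^2-m^2(u))\,\rho(u-U_0)\rho(u+U_0)\}.\end{aligned} \tag{8}$$

For the odd part $k$ of $d$, the same calculation gives

$$\liminf Ek^2(U_0)\ge\tfrac18E\big(|\rho(u-U_0)|-|\rho(u+U_0)|\big)^2 .$$

This is positive, because $u\ne0$ and $|\rho(x)|$ increases strictly with $|x|<2\pi$. Applying (2) and (3), we arrive at our first theorem.

**Theorem 1**

Let $f$ vanish outside $[-\pi,\pi]$ and let (4) hold.

(i) For every $0<a<\pi$,

$$E\sup_{|u|\le a}(\hat g_H(u)-\hat g_D(u))^2+E\sup_{|u|\le a}(\hat f_H(u)-\hat f_D(u))^2\to0 .$$

(ii) If $f$ and $g$ have $q\ge1$ square integrable derivatives on the real line and $n=O(J^{2q})$, the quantity in (i) is $O(1/n)$.

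(iii) If, in addition to the assumptions of (ii), $J/n\to0$, then for every $u$ with $0<|u|<\pi$ and $f(u)>0$,

$$\frac{\sqrt n\,f(u)}{\tau_n(u)}\,[\hat m_H(u)-\hat m_D(u)]\to\mathcal N(0,1)\quad\text{in distribution.}$$

For large $n$, the numbers $\tau_n(u)$ given by (8) are bounded away from zero and infinity.

Part (i) needs neither smoothness nor an upper bound on $J$, so it holds even when both estimates diverge. Part (iii) covers the choice $J\sim n^{1/2q}$ recommended by Greblicki (1989).

## 4. Equiconvergence for an unbounded input

For an unbounded input, the counterpart of the trigonometric series is the Fourier integral. From (A.3)–(A.5) and the symmetry of $\Delta$, for $|u|\le2L$,

$$\sup_v|\Delta(u,v)|\le C/L,\qquad \|\Delta(u,\cdot)\|^2\le C/L. \tag{9}$$

By (2) and (9), the variances of $\hat g_H(u)-\hat g_F(u)$ and $\hat f_H(u)-\hat f_F(u)$ are $O(n^{-1}L^{-2})$, whatever the input density.

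Let $a_k$ and $b_k$ be the Hermite coefficients of $g$ and $f$. Suppose that, for some $q\ge1$,

$$f,g\in L_2,\qquad \sum_kk^q(a_k^2+b_k^2)<\infty. \tag{10}$$

This holds under the assumption of Greblicki (1989) that $f$, $g$ and their images under $(u-d/du)^q$ are square integrable.

Write $g=g_0+g_1$, where $g_0=\sum_{k\le N}a_kh_k$. Since $\|g_1\|=o(N^{-q/2})$, (9) gives

$$\Delta g_1(u)=o(L^{-1/2}N^{-q/2}).$$

Since $Hg_0=g_0$ and $\tilde h_k=(-i)^kh_k$, inequality (A.8) gives

$$|\Delta g_0(u)|\le\int_{|x|>\omega}|\tilde g_0(x)|\,dx=O(e^{-cN}).$$

The same bounds hold for $f$.

Finally, (10) implies that $f$ and $g$ have a square integrable derivative. Taking continuous versions as before, we have $Ff\to f$ and $Fg\to g$ pointwise. As in § 3, $\hat f_F(u)$ and $\hat g_F(u)$ are then consistent if $f(u)>0$ and $\omega/n\to0$. Using (1), we obtain the next theorem.

**Theorem 2**

Let (10) hold, let $n=O(N^q)$ and let $N^{1/2}/n\to0$. Then, at every $u$ with $f(u)>0$,

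$$\hat m_H(u)-\hat m_F(u)=o_P(n^{-1/2}N^{-1/12}).$$

## 5. The integrated variance of the difference

We now compare the estimates on the whole line. Since the denominators can vanish there, we treat numerators and denominators separately. Define

$$\gamma(v)=\omega-\sqrt{(\omega^2-v^2)_+},\qquad \Psi(u)=e^{i\omega u}\,\frac{e^{-iu^3/6\omega}-1}{\pi u}.$$

The substitution $u=Lx$ and the Riemann–Lebesgue lemma show that $L\|\operatorname{Re}\Psi\|^2$ and $L\|\operatorname{Im}\Psi\|^2$ both converge to

$$c_0=\frac1{\pi^2}\int\frac{1-\cos(x^3/6)}{x^2}\,dx=\frac{\sqrt3\,\Gamma(2/3)}{6^{1/3}\pi^2}=0.1307\ldots$$

By (2),

$$n\int\operatorname{var}(\hat g_H-\hat g_F)\,du=V-\|\Delta g\|^2,\qquad V=E\{r(U_0)\|\Delta^-(\cdot,U_0)\|^2\}.$$

According to (A.6), for every fixed $v$,

$$\|\Delta^-(\cdot,v)+\sin(\omega v)\operatorname{Re}\Psi\|^2=o(1/L). \tag{11}$$

Fix $\eta>0$ and take $K$ from Lemma A.2. On the set $|v|\le KL$, both $L\|\Delta^-(\cdot,v)\|^2$ and $L\gamma(v)$ are bounded, and $L\gamma(v)\to0$ for fixed $v$. By (11), dominated convergence and the Riemann–Lebesgue lemma, this set contributes

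$$\frac{c_0EY_1^2+o(1)}{2L}$$

to $V$, and $o(1/L)$ to $E\{r(U_0)\gamma(U_0)\}$. On the complementary set, $\|\Delta^-(\cdot,v)\|^2$ differs from $\gamma(v)/2\pi$ by at most $\eta\gamma(v)$. Since $\eta$ is arbitrary,

$$V\sim\frac{c_0EY_1^2}{2L}+\frac{E\{Y_1^2\gamma(U_0)\}}{2\pi}.$$

It remains to show that $\|\Delta g\|^2=o(V)$. We split $\Delta g=E\{m(U_0)\Delta^-(\cdot,U_0)\}$ at $|U_0|=a$. For fixed $a$, the inner part has norm $o(L^{-1/2})$, by (11) and the Riemann–Lebesgue lemma. By the Cauchy–Schwarz inequality, the squared norm of the outer part is at most $P\{|U_0|>a\}V$. Letting $a\to\infty$ proves the claim.

For the denominators, the argument is the same with $1$ in place of $Y_1$, and $\cos(\omega v)\operatorname{Im}\Psi$ in place of $-\sin(\omega v)\operatorname{Re}\Psi$.

Suppose, finally, that $E\{Y_1^2\gamma(U_0)\}=o(1/L)$. The same splitting at $KL$ shows that the left side of (11), integrated against $rf$, is $o(1/L)$. Together with (2) and (3), this gives the second assertion below.

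**Theorem 3**

For every system satisfying the assumptions of § 2,

$$n\int\operatorname{var}(\hat g_H-\hat g_F)\,du\;\sim\;\frac{c_0EY_1^2}{2\,\omega^{1/3}}+\frac1{2\pi}E\Big\{Y_1^2\Big[\omega-\sqrt{(\omega^2-U_0^2)_+}\Big]\Big\}. \tag{12}$$

The same formula, with $Y_1$ replaced by $1$, holds for $\hat f_H-\hat f_F$.

If the second term in (12) is $o(\omega^{-1/3})$, then

$$E\|\hat g_H-\hat g_F-\Delta g+X_n\operatorname{Re}\Psi\|^2=o(n^{-1}\omega^{-1/3}),$$

where $X_n$ is the centred average of $Y_{t+1}\sin\omega U_t$. In that case $n\omega^{1/3}\|\hat g_H-\hat g_F-\Delta g\|^2$ converges in distribution to $\frac12c_0EY_1^2\,\chi_1^2$.

For a light-tailed input, the random part of the difference is thus essentially one random number multiplied by a known function.

The effect of the tails can be read from the inequality

$$\frac{\min(v^2,\omega^2)}{2\omega}\le\gamma(v)\le\frac{\min(v^2,\omega^2)}{\omega}. \tag{13}$$

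Let $m$ be bounded and let $N$ run through all integers. The second term in (12) is then negligible against the first if and only if $P\{|U_0|>x\}=o(x^{-4/3})$. It stays bounded if and only if $P\{|U_0|>x\}=O(1/x)$.

## 6. The mean integrated square error

Let $g\in L_2$. Since

$$\|F^-(\cdot,v)\|^2=F^-(v,v)=\frac{\omega}{2\pi}\Big(1-\frac{\sin2\omega v}{2\omega v}\Big),$$

formula (2) and dominated convergence give

$$\int\operatorname{var}\hat g_F\,du\sim\frac{\omega EY_1^2}{2\pi n}. \tag{14}$$

By (13) and dominated convergence, the right side of (12) is $o(\omega)$. Hence (14) holds for $\hat g_H$ as well, and only the biases can separate the two integrated errors. The next theorem says when they can.

**Theorem 4**

Let $s$ be a positive integer.

(i) Suppose that

$$n=O(N^{1/2+s/3}). \tag{15}$$

Then, for every system with $\int(1+u^{2s})g^2du<\infty$,

$$E\|\hat g_H-\hat g_F\|^2=o\big(E\|\hat g_F-g\|^2\big),$$

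and consequently

$$E\|\hat g_H-g\|^2\sim E\|\hat g_F-g\|^2\sim\int_{|x|>\omega}|\tilde g(x)|^2dx+\frac{\omega EY_1^2}{2\pi n}. \tag{16}$$

The same holds with $g$ and $Y_1$ replaced by $f$ and $1$.

(ii) If (15) fails, there are an even density $f$ with $\int(1+u^{2s})f^2du<\infty$ and an odd characteristic with $|m|\le1$ such that

$$\limsup_n\frac{E\|\hat g_H-g\|^2}{E\|\hat g_F-g\|^2}=\infty .$$

To prove (i), observe that (15) is equivalent to $L^{-2s}=O(\omega/n)$. Lemma A.3 therefore gives

$$\|\Delta g\|^2=o\big(\|g-Fg\|^2+\omega/n\big).$$

The integrated variance of the difference is $o(\omega/n)$, and (i) follows from (14). The argument for $f$ is identical.

To prove (ii), take a real even Schwartz function $\psi$ with $\|\psi\|^2=2$ whose Fourier transform vanishes outside $[-1,1]$. For large $N$, let

$$\varphi(u)=L^{-1/2}\psi(u/L)\sin\{(\omega-1/L)u\}.$$

Then $\|\varphi\|=1$, and $\tilde\varphi$ vanishes unless $\omega-2/L\le|x|\le\omega$. In particular $F\varphi=\varphi$. We show that $H\varphi$ stays away from $\varphi$.

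Let $\mathcal A=-d^2/du^2+u^2-\omega^2$. Wirtinger's inequality for $\tilde\psi$ gives $\|u\varphi\|^2\ge\pi^2L^2/4$. Moreover, $\|\varphi'\|^2\ge(\omega-1/L)^2$ and $\omega/L=L^2$. Hence

$$\langle\mathcal A\varphi,\varphi\rangle\ge(\pi^2/4-2)L^2,\qquad \|\mathcal A\varphi\|\le4L^2+\|u^2\varphi\|\le CL^2 .$$

Since $\mathcal Ah_k=(2k+1-\omega^2)h_k$, the operator $\mathcal A$ commutes with $H$ and is negative on its range. Thus $\langle\mathcal A\varphi,\varphi\rangle\le\langle\mathcal A\varphi,\varphi-H\varphi\rangle$, and so

$$\|\varphi-H\varphi\|\ge c. \tag{17}$$

We now select sample sizes $n_j$, mark the corresponding objects with the index $j$, and put $\varepsilon_j=2^{-j}L_j^{-s}$. We require that $\omega_j$ increase and that

$$\frac{\omega_j}{n_j}\le\frac{\varepsilon_j^2}{j},\qquad \varepsilon_j\le\frac{\varepsilon_{j-1}}{2j},\qquad \Big\|(I-H_j)\sum_{l<j}\varepsilon_l\varphi_l\Big\|\le\frac{\varepsilon_j}{j}.$$

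This can be done inductively. The first inequality holds for arbitrarily large $n_j$, because (15) fails. The other two hold for all large $n_j$, the last because the Hermite coefficients of a Schwartz function decrease faster than every power.

Define

$$g=c_1\sum_j\varepsilon_j\varphi_j,\qquad f(u)=c_1\sum_j\varepsilon_jL_j^{-1/2}|\psi(u/L_j)|,$$

where $c_1$ makes $f$ a density. Since $\sum\varepsilon_jL_j^s<\infty$, both $\int f\,du$ and $\int(1+u^{2s})f^2du$ are finite. The function $m=g/f$, taken as zero where $f=0$, is odd and $|m|\le1$.

By construction $\|g-F_jg\|=o(\varepsilon_j)$, so by (14) the error of $\hat g_F$ at $n_j$ is $o(\varepsilon_j^2)$. On the other hand, (17) gives $\|g-H_jg\|\ge c\,\varepsilon_j$ for large $j$. This proves (ii).

In this construction the Hermite estimate is the worse one. A slightly wider Fourier integral, in contrast, needs no condition on the tails. Let $\varepsilon>0$ and $F'=F_{(1+\varepsilon)\omega}$. By (A.8),

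$$\|g-F'g\|\le\|g-Hg\|+\|(I-F')Hg\|=\|g-Hg\|+O(e^{-cN}).$$

The last term is $o(n^{-1/2})$ if $N/\log n\to\infty$. Applying (14) to the variances, we get the final theorem.

**Theorem 5**

If $g\in L_2$ and $N/\log n\to\infty$, then, for every $\varepsilon>0$,

$$\limsup_n\frac{E\|\hat g_{F'}-g\|^2}{E\|\hat g_H-g\|^2}\le1+\varepsilon .$$

## 7. Examples

For a Gaussian or bounded input, (12) gives $n\int\operatorname{var}(\hat f_H-\hat f_F)\,du\sim\frac12c_0\omega^{-1/3}$. For the standard Cauchy input,

$$E\gamma(U_0)\to\frac2\pi\int_0^\infty\frac{1-\sqrt{(1-x^2)_+}}{x^2}\,dx=1,$$

and the same quantity converges to $1/2\pi$.

In the numerical example of Greblicki (1989), the input and noise are uniform on $(-1,1)$ and $(-\frac12,\frac12)$, $\lambda_j=4^{-j}$, and $m(u)$ is $u$ saturated at $\pm\frac12$. Here $EY_1^2=47/180$ and $|\tilde g(x)|^2=\cos^2x/(8\pi x^2)+O(|x|^{-3})$. Since every $s$ is admissible, (16) gives, whenever $N\ge n^\varepsilon$ for some $\varepsilon>0$,

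$$E\|\hat g_H-g\|^2\sim\frac1{8\pi\omega}+\frac{47\,\omega}{360\pi n}.$$

The right side is smallest for $N\sim45n/188$, i.e. for about one Hermite coefficient per four observations.

## 8. Final remarks

Under the conditions of Theorem 1(iii), the Hermite algorithm stores about $J^2/2$ numbers to produce an estimate that the trigonometric one reproduces, up to $O_P(n^{-1/2})$, from $2J$ numbers. Any pointwise limit law at a rate slower than $n^{-1/2}$ passes from one algorithm to the other.

The Hermite functions in use occupy an interval of length of order $N^{1/2}$, yet the comparison with the Fourier integral is governed by the much shorter length $L$, of order $N^{1/6}$. This accounts for the exponents in (12) and (15).

The results of §§ 5 and 6 do not concern the quotient $\hat g/\hat f$. If $f$ is known, they apply to the estimate $\hat g/f$ with the error weighted by $f^2$, provided that $f$ is positive. We do not claim that the rate in Theorem 2 is the best possible.

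## Appendix

The Riccati substitution used below is a standard device of Liouville–Green theory (Olver 1974). The cubic phase is contained in the Plancherel–Rotach formula (Szegö 1959, § 8.22), and the corresponding Airy-type layer is known in semiclassical physics (Balazs and Zipfel 1973). Throughout, $N$ is large.

Let $w=(\pi\omega/2)^{1/2}(h_{2N+1}+ih_{2N+2})$. Christoffel's formula and the differentiation rules for Hermite functions give

$$H(u,v)=\frac{\operatorname{Im}\{w(v)\bar w(u)\}}{\pi(v-u)},\qquad w'=i\omega w+u\bar w,\qquad \|w\|^2=\pi\omega. \tag{A.1}$$

The even function $G(u)=\pi H(u,u)$ equals $\omega|w|^2-u\operatorname{Im}w^2$, and $G'=-\operatorname{Im}w^2$. Therefore

$$(\omega-|u|)\,|w(u)|^2\le G(u)\le\int_{|u|}^\infty|w|^2\le\pi\omega. \tag{A.2}$$

Put $W(u)=(1+|w(u)|)/(L+|u|)$. By (A.2), $|w|\le C$ for $|u|\le\omega/2$. Cramér's bound $|h_k|\le1$ gives $|w|\le C\omega^{1/2}$ everywhere. Hence

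$$\sup W\le C/L,\qquad \int_{|u|>\omega/2}W^2\le C/\omega,\qquad \|W\|^2\le C/L. \tag{A.3}$$

**Lemma A.1**

There are a real number $\mu$ and a function $R$ such that, for all real $u$ and $|v|\le2L$,

$$H(u,v)=\mu F(u,v)+\operatorname{Im}\{e^{i\omega v}R(u,v)\}, \tag{A.4}$$

$$|\partial_v^jR(u,v)|\le C_jL^{-j}W(u),\qquad j=0,1,\ldots \tag{A.5}$$

Moreover, $\mu=1+O(\omega^{-k})$ for every $k$, $|w(0)|\to1$, and, for each fixed $v$,

$$\|\Delta(\cdot,v)-\operatorname{Im}\{e^{-i\omega v}\Psi\}\|^2=o(1/L). \tag{A.6}$$

*Proof*

In the complex square $|\operatorname{Re}v|+|\operatorname{Im}v|\le\omega/2$, consider the equation

$$\kappa(v)=-\int_{-i\omega/2}^ve^{2i\omega(v-x)}\,x\,(1-\kappa^2(x))\,dx,$$

with the integral taken along a segment. On that segment the exponential is at most $e^{-\sqrt2\omega|v-x|}$ in modulus. Consider functions which are continuous in the square, analytic inside it and bounded by $\frac12$. The right side maps this set into itself, since $5/(8\sqrt2)<\frac12$, and is a contraction with constant $1/(2\sqrt2)$. Its fixed point satisfies

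$$\kappa'=2i\omega\kappa-v(1-\kappa^2).$$

Cauchy's inequality gives $|\kappa'|\le C/\omega$ for $|v|\le\omega/4$. For every fixed $K$, the differential equation then yields first $\kappa=O(L^{-2})$ and next

$$\kappa(v)=\frac v{2i\omega}+O(\omega^{-2}),\qquad |v|\le KL .$$

On the real interval $|v|\le\omega/4$, put $z=w+\kappa\bar w$. By (A.1), $z'=(i\omega+v\kappa)z$. Both $|z|^2$ and $1-|\kappa|^2$ have logarithmic derivative $2v\operatorname{Re}\kappa$, so

$$\mu=\frac{|z|^2}{1-|\kappa|^2}$$

does not depend on $v$. By (A.2), $z(0)$ and $\mu$ are bounded. Let $\kappa^*(v)=\overline{\kappa(\bar v)}$ and

$$\beta(v)=\frac{z(0)}{1-\kappa(v)\kappa^*(v)}\exp\int_0^vx\kappa(x)\,dx .$$

In the disc $|v|\le KL$ this function is analytic and equals $z(0)e^{-iv^3/6\omega}+o(1)$ uniformly. For real $v$,

$$w=\frac{z-\kappa\bar z}{1-|\kappa|^2}=e^{i\omega v}\beta-\kappa e^{-i\omega v}\bar\beta .$$

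Substituting this in (A.1), we obtain (A.4) with

$$R(u,v)=\frac{\beta(v)[\bar w(u)+\kappa^*(v)w(u)]-\mu e^{-i\omega u}}{\pi(v-u)} .$$

In the disc $|v|\le5L$, the numerator is bounded by $C(1+|w(u)|)$. If $|u|\ge4L$, it follows that $|R|\le CW(u)$ for $|v|\le3L$. If $|u|<4L$, the numerator vanishes at $v=u$, because $\beta(u)\bar z(u)=\mu e^{-i\omega u}$. The maximum principle on $|v|\le5L$ then gives the same bound. Cauchy's inequalities prove (A.5).

To evaluate $\mu$, apply (A.4) to a fixed real smooth function $\phi\neq0$ supported in $[-1,1]$. Both $\|H\phi-\phi\|$ and $\|F\phi-\phi\|$ are $O(\omega^{-k})$ for every $k$. So is the norm of the term containing $R$, by integration by parts and (A.5). Thus $\mu=1+O(\omega^{-k})$. Since $\kappa(0)\to0$, also $|z(0)|\to1$ and $|w(0)|\to1$.

Finally, fix $v$ and $x\ne0$, and let $u=Lx$. Then $w(u)=z(0)e^{i\omega u-ix^3/6}+o(1)$, whence

$$L\,[R(Lx,v)+\bar\Psi(Lx)]\to0 .$$

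For $|Lx|\le\omega/2$ the left side is bounded by $C/(1+|x|)$. Dominated convergence and (A.3) give $\|R(\cdot,v)+\bar\Psi\|^2=o(1/L)$, and (A.6) follows. ∎

**Lemma A.2**

For every fixed $K$, $\|\Delta(\cdot,v)\|^2\le C_K/L$ when $|v|\le KL$. For every $\eta>0$ there is a $K$ such that, for all large $N$,

$$\Big|\,\|\Delta^\pm(\cdot,v)\|^2-\frac{\gamma(v)}{2\pi}\Big|\le\eta\,\gamma(v),\qquad |v|\ge KL .$$

*Proof*

We compare $H(\cdot,v)$ with $F_p(\cdot,v)$, where $p=\omega-\gamma(v)$. Fix $0<\varepsilon<\frac12$ and suppose first that $|v|\le(1-\varepsilon)\omega$. In this case constants may depend on $\varepsilon$.

By (A.2), $|G'(u)|\le G(u)/(\omega-|u|)$, so $G(v)\ge G(0)(1-|v|/\omega)$. Since $G(0)\sim\omega$, both $G=G(v)$ and $p$ lie between $c\omega$ and $C\omega$.

Put $M=\max(|v|,L)$ and $T=(\omega/M)^{1/2}$, so that $1\le T\le L$. From (A.1), $w''=-(\omega^2-u^2)w+\bar w$. Using (A.2), we see that $y(t)=\operatorname{Im}\{w(v+t)\bar w(v)\}$ satisfies

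$$y''+p^2y=O(MT)\quad(|t|\le T),\qquad y(0)=0,\quad y'(0)=G .$$

By variation of constants,

$$|y(t)-(G/p)\sin pt|\le C|t|MT/\omega=C|t|/T .$$

Thus $|H(u,v)-(G/p)F_p(u,v)|\le C/T$ for $|u-v|\le T$. Over $|u-v|>T$, the square of either kernel has integral at most $C/T$. For $H$ this follows from (A.1), since $w$ is bounded on $|u|\le(1-\varepsilon/2)\omega$ and the remaining $u$ contribute $O(1/\omega)$. Hence

$$\|H(\cdot,v)-(G/p)F_p(\cdot,v)\|^2\le C/T .$$

The two functions on the left have norms $(G/\pi)^{1/2}$ and $G(\pi p)^{-1/2}$. Comparing them gives $|G/p-1|\le C(\omega T)^{-1/2}$, and therefore

$$\|H(\cdot,v)-F_p(\cdot,v)\|^2\le C(M/\omega)^{1/2}. \tag{A.7}$$

Since $\|(F-F_p)(\cdot,v)\|^2=\gamma(v)/\pi$, the first assertion follows from (A.7) and (13).

For $KL\le|v|\le(1-\varepsilon)\omega$ with $K\ge1$, the right side of (A.7) is at most $CK^{-3/2}\gamma(v)$.

Now let $|v|>(1-\varepsilon)\omega$. By the three-term recurrence, the moments of the density $|w(\omega x)|^2/\pi$ converge to those of the arcsine law on $[-1,1]$. The corresponding distributions thus converge weakly, and (A.2) gives $G(v)\le C\varepsilon^{1/2}\omega$ for large $N$, now with an absolute constant. Since $p\le(2\varepsilon)^{1/2}\omega$,

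$$\|H(\cdot,v)-F_p(\cdot,v)\|^2\le2(G+p)/\pi\le C\varepsilon^{1/2}\gamma(v).$$

Both bounds pass to the even and odd parts of $H-F_p$. Finally, $(F-F_p)^\pm$ is a projection kernel, so

$$\|(F-F_p)^\pm(\cdot,v)\|^2=(F-F_p)^\pm(v,v)=\frac{\gamma(v)}{2\pi}+O\Big(\frac1{|v|}\Big).$$

By (13), $1/|v|\le C(K^{-3}+\omega^{-2})\gamma(v)$ for $|v|\ge KL$. It suffices to take $\varepsilon$ small and then $K$ large. ∎

**Lemma A.3**

Let $g$ be any real function with $\int(1+u^{2s})g^2du<\infty$, where $s$ is a positive integer. Then

$$\|Hg-Fg\|=o\big(\|g-Fg\|+L^{-s}\big).$$

*Proof*

Let $B=\|g-Fg\|+L^{-s}$. Take a smooth function $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function $(1-\chi(\cdot/L))g$ has norm $o(L^{-s})$, and so does its image under $\Delta$.

To $\chi(\cdot/L)g$ we apply (A.4), in which the term $(\mu-1)F$ contributes $o(L^{-s})$. By (A.5) and integration by parts,

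$$\Big|\int e^{ixv}R(u,v)\chi(v/L)\,dv\Big|\le\frac{CL\,W(u)}{(1+L|x|)^{s+2}} .$$

Parseval's formula, (A.3) and the evenness of $|\tilde g|$ now give

$$\frac{\|\Delta g\|}{B}\le o(1)+C\int\frac{|\phi_N(y)|}{(1+|y|)^{s+2}}\,dy,\qquad \phi_N(y)=\frac{\tilde g(\omega+y/L)}{BL^{1/2}} .$$

The norm of $\phi_N$ in $L_2(0,\infty)$ is at most $1$. Since $\tilde g^{(s)}\in L_2$ and $BL^s\ge1$, the derivatives $\phi_N^{(s)}$ are bounded in $L_2(\mathbb R)$ and tend to zero in $L_2(-a,\infty)$ for every $a$.

Sobolev's inequality on the half-line and scaling give, for $0\le j<s$,

$$|\phi_N^{(j)}(0)|\le C\,\|\phi_N\|_{L_2(0,\infty)}^{1-\theta}\,\|\phi_N^{(s)}\|_{L_2(0,\infty)}^{\theta}\to0,\qquad \theta=\frac{2j+1}{2s}.$$

By Taylor's formula, $\phi_N(y)\to0$ for every $y$, and $|\phi_N(y)|\le C(1+|y|)^s$. Dominated convergence completes the proof. ∎

**Remark A.1**

Mehler's formula states that, for $y>0$,

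$$\sum_ke^{-2ky}h_k^2(x)=\frac{\exp(-x^2\tanh y)}{\{\pi(1-e^{-4y})\}^{1/2}} .$$

Given $\varepsilon>0$, choose $y$ so small that $\tanh y>y/(1+\varepsilon)$. We obtain, with constants depending only on $\varepsilon$,

$$\sum_{k\le K}h_k^2(x)\le Ce^{-cx^2}\qquad\text{whenever }x^2\ge2K(1+\varepsilon). \tag{A.8}$$
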